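# THE BREAKDOWN POINT OF AUTOREGRESSIVE FORECASTS AS THE ORDER GROWS

Claude

*Autonomous unpublished manuscript*

A stationary autoregression of order $p$ is observed with a fraction $\varepsilon$ of its values replaced, at worst-case times. We find the limit, as $\varepsilon\to0$, of the minimax long-run risk of one-step forecasts in two models. In the first, the autoregression function is bounded by $M$ and $L$-Lipschitz in each lag, the errors have finite Fisher information and a logarithmic moment, and $p\ge3/\varepsilon$. For fixed $L$ and $p\to\infty$, the mean squared error tends to zero if and only if $\varepsilon\log p\to0$. Point forecasts break down at $\varepsilon\sim2C_0/\log p$, where $C_0$ is an explicit mutual information. The second model is linear and Gaussian, with variance at most $V$ times the innovation variance. There, density forecasts break down at $\varepsilon\sim(2/\pi)\sqrt{(\log V)/p}$. Both thresholds far exceed the fraction $1/p$ at which plug-in forecasts can fail. No mixing condition is used.

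*AMS 2020 subject classifications.* Primary 62G35, 62M20; secondary 62G08, 62B10.

*Key words and phrases.* Robust nonparametric autoregression, propagation of outliers, breakdown point, minimax prediction, channel capacity.

## 1. Introduction

Consider a strictly stationary real process satisfying

$$Z_t=g(X_t)+e_t,\qquad X_t=(Z_{t-1},\dots,Z_{t-p}),\tag{1.1}$$

where $e_t$ has density $f$ and is independent of $\{Z_s:s<t\}$. Boente and Fraiman (1989) estimated $g$ by applying a robust location functional to an estimate of the conditional distribution, and proved strong consistency under mixing conditions. Their notion of robustness, taken from Boente, Fraiman and Yohai (1987), is qualitative. It does not say what fraction of outliers can be tolerated.

In model (1.1) this fraction may depend on $p$, because each outlier appears once as a response and $p$ times as a regressor. A fraction $1/p$ of outliers can spoil every vector $X_t$. This propagation is a central difficulty of robust time series analysis; see Maronna, Martin and Yohai (2006), Chapter 8.

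For linear models, the remedies include the filter of Masreliez (1975) and the bounded propagation residuals of Muler, Peña and Yohai (2009). Guarantees under contamination have been given by Bhatia, Jain, Kamalaruban and Kar (2016) for linear autoregression, by Chen, Koehler, Moitra and Yau (2022) for filtering a known linear system, and by Lecestre (2023) for estimation in mixing Markovian models. To our knowledge, the largest fraction that any forecast can tolerate has not been determined as a function of $p$, even in order of magnitude and even in the linear Gaussian case. We determine it asymptotically, with its constant, in a nonparametric model and in the linear Gaussian model.

Write $\theta_t=g(X_t)$ and $f_\theta=f(\cdot-\theta)$. The observed process $\{W_t:t\ge1\}$ is an *$\varepsilon$-contamination* of $Z$ if $e_t$ is independent of $\{Z_s,W_s:s<t\}$ for every $t$ and

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TP(W_t\ne Z_t)\le\varepsilon.\tag{1.2}$$

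The times and values of the outliers are otherwise arbitrary. This includes the usual additive and replacement outliers, isolated or in patches [Martin and Yohai (1986)].

A point forecast $\hat\theta_t$ and a density forecast $q_t(\cdot)$ are measurable functions of $W_1,\dots,W_{t-1}$. Their long-run risks are

$$R_2=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE(\hat\theta_t-\theta_t)^2,\qquad R_{\log}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\log\frac{f(e_t)}{q_t(Z_t)}.$$

The $t$th term of $R_{\log}$ is the expected Kullback–Leibler divergence $E\,\mathrm{KL}(f_{\theta_t}\|q_t)$. Both risks are zero for someone who knows the model and the clean past. For a class $\mathcal C$ of processes, $R_2^*(\mathcal C,\varepsilon)$ and $R^*_{\log}(\mathcal C,\varepsilon)$ denote the infimum over forecasts of the supremum over $Z\in\mathcal C$ and its $\varepsilon$-contaminations. In the spirit of Genton and Lucas (2003), we speak of *breakdown* when the minimax risk tends to that of a forecast which ignores the data.

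The results rest on a comparison of gross errors with rounding errors. If rounding the clean past to precision $\eta$ loses little, then each outlier costs at most about $\log(1/\eta)$ in cumulative logarithmic loss, however many later forecasts depend on it. When $g$ is $L$-Lipschitz in each lag, precision $1/(L\sqrt p)$ is essentially enough. We also construct autoregressions in which this whole cost must be paid.

Sections 2 and 3 state the results for the nonparametric and the linear Gaussian model. Section 4 defines the estimate of the conditional density and contains the proofs.

## 2. Asymptotic results for nonparametric autoregression

We fix $f$ and $M>0$ and use the following assumptions.

**H1.** The density $f$ is absolutely continuous, $J=\int f'^2/f<\infty$ and $E\log(1+|e_t|)<\infty$.

**H2.** $|g|\le M$ and $|g(x)-g(x')|\le L\sum_{k=1}^p|x_k-x'_k|$ for all $x,x'$.

H1 allows normal, Laplace and Cauchy errors. Let $\mathcal G(p,L)$ be the class of stationary solutions of (1.1) with $g$ satisfying H2. Such a $g$ is $L\sqrt p$-Lipschitz for the Euclidean norm.

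For $0<\varepsilon\le\frac12$, Section 4 defines a density forecast $q^\varepsilon$ that depends on $\varepsilon$ alone. It uses no knowledge of $p$, $g$, $f$, $M$ or $L$.

**THEOREM 2.1.** *Assume H1. There is a function $r$, depending only on $f$ and $M$, with $r(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds. Let $Z$ be a stationary solution of (1.1) of any order, where $|g|\le M$ and $g$ is $\Gamma$-Lipschitz for the Euclidean norm.*

(a) *Under every $\varepsilon$-contamination, $q^\varepsilon$ has*
$$R_{\log}\le\varepsilon\log(1+\Gamma)+r(\varepsilon).$$

(b) *If $Z$ is ergodic, then almost surely the same bound holds for $\limsup_TT^{-1}\sum_{t\le T}\log[f(e_t)/q_t^\varepsilon(Z_t)]$, simultaneously for all observed sequences that differ from $Z$ on a set of upper density at most $\varepsilon$.*

Let $\mathcal P$ be the compact space of probability measures on $[-M,M]$. For $\mu\in\mathcal P$ put

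$$I(\mu)=\int\mathrm{KL}(f_\theta\|\mu*f)\,\mu(d\theta).$$

This is the mutual information between $\theta\sim\mu$ and $\theta+e$. Define

$$C=\max_{\mu\in\mathcal P}I(\mu),\qquad C_0=I(\tfrac12\delta_{-M}+\tfrac12\delta_M),$$

$$D(\lambda)=\max\Big\{\int\operatorname{Var}(\mu)\,\Pi(d\mu):\int I(\mu)\,\Pi(d\mu)\le\lambda\Big\},$$

where $\Pi$ ranges over the probability measures on $\mathcal P$. The function $D$ is continuous, concave and nondecreasing. It vanishes only at $0$, and it equals $M^2$ exactly when $\lambda\ge C_0$ (Lemma 4.5). The following is our main result.

**THEOREM 2.2.** *Assume H1. Let $\varepsilon\to0$, and let $p$ and $L$ vary so that $p\ge3/\varepsilon$ and*
$$\varepsilon\log(1+L\sqrt p)\to\lambda\in[0,\infty].$$
*Then*
$$R_2^*(\mathcal G(p,L),\varepsilon)\to D(\lambda),\qquad R^*_{\log}(\mathcal G(p,L),\varepsilon)\to\min(\lambda,C).$$
*The lower bounds hold even if $g$ is known and the outliers occur at known, equally spaced times.*

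The risks $M^2$ and $C$ can be guaranteed without data. Since the minimax risks are monotone in $\varepsilon$, Theorem 2.2 applied to $\varepsilon=2\lambda/\log p$ locates the breakdown points.

**COROLLARY 2.1.** *Assume H1. Fix $L>0$, let $p\to\infty$ and let $\varepsilon=\varepsilon_p$. For the class $\mathcal G(p,L)$:*

(a) *$R_2^*\to0$ if and only if $\varepsilon\log p\to0$.*

(b) *$R_2^*\to M^2$ if and only if $\liminf\varepsilon\log p\ge2C_0$.*

(c) *$R_{\log}^*\to C$ if and only if $\liminf\varepsilon\log p\ge2C$.*

**REMARK 2.1.** A good estimate of $g$ does not by itself give a good forecast. Take $g(x)=M\sin(L\sum_kx_k/M)$ and add $\pi M/L$ to every $p$th observation. Then $g(W_{t-1},\dots,W_{t-p})=-\theta_t$ for all $t>p$. Thus plugging the data into the true $g$ fails at $\varepsilon=1/p$. By Corollary 2.1, optimal forecasts tolerate orders exponentially large in $1/\varepsilon$.

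**REMARK 2.2.** With no bound on $L$, the order $1/p$ cannot be improved: taking $\varepsilon=3/p$ and $L=e^{p^2}$ gives $\lambda=\infty$. At the other extreme, if $\Gamma$ is bounded, Theorem 2.1 gives robustness uniformly in $p$.

**REMARK 2.3.** Our target is the value of $g$ along the clean path, and the sample size tends to infinity first. We make no claim about finite samples or computing time. The upper bounds cover outliers at independent random times, but we do not know whether they are sharp for that smaller class of contaminations.

## 3. Asymptotic results for linear Gaussian autoregression

We fix $V>1$ and replace H1 and H2 by the following assumptions.

**H1′.** The errors are standard normal.

**H2′.** The process satisfies $\sum_{k=0}^p\phi_kZ_{t-k}=e_t$, where $\phi(z)=\sum_k\phi_kz^k$ is real, $\phi(0)=1$ and $\phi$ has no zero in $|z|\le1$. Moreover, $EZ_t^2\le V$.

Call this class $\mathcal A(p,V)$. The fixed forecast $N(0,V)$ guarantees $R_{\log}\le\frac12\log V$. Define $\rho$, $\omega_0\in(0,\pi)$ and $\Psi$ by

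$$\rho=\cos\frac{\omega_0}2=V^{-1/(2p)},\qquad\Psi(p,\varepsilon)=\frac p\pi\int_0^{\min(\pi\varepsilon,\omega_0)}\operatorname{arccosh}\Big(\frac{\cos(\omega/2)}\rho\Big)d\omega.$$

**THEOREM 3.1.** *As $\varepsilon\to0$,*
$$\sup_{p\ge1}\big|R^*_{\log}(\mathcal A(p,V),\varepsilon)-\Psi(p,\varepsilon)\big|\to0.$$
*The same holds with $R^*_{\log}$ replaced by the maximal risk of $q^\varepsilon$.*

As $p\to\infty$ we have $p\omega_0^2\to4\log V$, and the integrand is $\frac12\sqrt{\omega_0^2-\omega^2}\,(1+o(1))$ uniformly in $\omega$. Integration gives a semicircle law.

**COROLLARY 3.1.** *Let $p\to\infty$ and $\varepsilon\sqrt p\to\lambda<\infty$. Then*
$$R^*_{\log}(\mathcal A(p,V),\varepsilon)\to\frac{\log V}\pi\Big(\arcsin u+u\sqrt{1-u^2}\Big),\qquad u=\min\Big\{1,\frac{\pi\lambda}{2\sqrt{\log V}}\Big\}.$$
*The limit equals $\frac12\log V$ if and only if $\lambda\ge(2/\pi)\sqrt{\log V}$.*

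**REMARK 3.1.** The lower bound again holds when the model and the outlier times are known, so it applies to every robust filter. The threshold is smaller than in Corollary 2.1 because a bound on the variance still permits very large coefficients.

## 4. Estimating the conditional density

We write $H$ for Shannon entropy, $h$ for differential entropy and $d$ for total variation distance. We will use three published results. The first follows from the Gaussian inequality of Gross (1975) by applying the normal distribution function to each coordinate.

**LEMMA 4.1** (Logarithmic Sobolev inequality). *Let $Q$ be a cube of side $\eta$ in any dimension. Let $F\ge0$ have average $\bar F$ on $Q$, with $\sqrt F$ in the Sobolev space $H^1(Q)$. Then*
$$\int_QF\log(F/\bar F)\le\eta^2\int_Q|\nabla F|^2/F.$$

The second is contained in the theorem of Balister, Bollobás, Morris, Sahasrabudhe and Tiba (2020) when $m\ge3$, and is trivial when $m\le2$.

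**LEMMA 4.2** (Flat polynomials). *There is $c_0>0$ such that for every $m\ge1$ there exist $\beta_1,\dots,\beta_m\in[-1,1]$ with $|\sum_k\beta_kz^k|\ge c_0\sqrt m$ on $|z|=1$.*

The third is due to Baernstein (1974).

**LEMMA 4.3** (Star function). *Let $u$ be subharmonic in $\mathbb C$. For $0\le\omega\le\pi$ put*
$$u^\star(re^{i\omega})=\sup_{E\subset[-\pi,\pi],\,|E|=2\omega}\int_Eu(re^{it})\,dt.$$
*Then $u^\star$ is subharmonic in the open upper half-plane and continuous on its closure minus the origin.*

We now define $q^\varepsilon$. It combines mixtures over quantized Markov models [Algoet (1992), Ryabko (2009)] with a Bayesian model for outliers [Abraham and Box (1979)]. All components are bounded above and below by multiples of one density, which limits the weight that a wrong component can gain from an outlier.

Let $\nu$ be the standard Cauchy density. Among the densities $\psi$ with $\varepsilon\nu\le\psi\le\nu/\varepsilon$, fix a countable $L^1$-dense set $\mathcal D$ containing $\nu$. An *expert* consists of a precision $\eta\in\{1,\frac12,\frac14,\dots\}$, an integer $b\ge1$, and densities $\psi(\cdot|u)\in\mathcal D$, $u\in\mathbb Z^b$, all but finitely many equal to $\nu$.

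An expert generates observations $w_t$ and hidden integers $u_t$ as follows, starting from $u_t=0$ for $t\le0$.

1. With probability $1-\varepsilon$, it draws $w_t$ from $\psi(\cdot|u_{t-1},\dots,u_{t-b})$ and sets $u_t=\lfloor w_t/\eta\rfloor$.
2. With probability $\varepsilon$, it draws $w_t$ and $w_t'$ independently from $\nu$ and sets $u_t=\lfloor w'_t/\eta\rfloor$.

Give positive prior weights to the countably many experts. Let $q_t^\varepsilon$ be the conditional density of $w_t$ given $w_1,\dots,w_{t-1}$ under the mixture. It is a convex combination of members of $\mathcal D$, so

$$\varepsilon\nu\le q_t^\varepsilon\le\nu/\varepsilon.\tag{4.1}$$

For a stationary process $Z$, put $U_t=\lfloor Z_t/\eta\rfloor$ and $h_\eta=H(U_0|U_{-1},U_{-2},\dots)+\log\eta$.

**THEOREM 4.1.** *Let $Z$ be stationary. Suppose that $Z_0$ has a conditional density given the past bounded by $B$, and that $|Z_0|$ is stochastically smaller than a variable $Z^*$ with $E\log(1+Z^*)<\infty$. Under (1.2), for every dyadic $\eta\le1$,*

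$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[-\log q_t^\varepsilon(Z_t)]\le h_\eta+\varepsilon\log\frac1\eta+r_0(\varepsilon).\tag{4.2}$$

*Here $r_0$ depends only on $B$ and the law of $Z^*$, and $r_0(\varepsilon)\to0$ as $\varepsilon\to0$. If $Z$ is ergodic, (4.2) also holds without expectations, in the sense of Theorem 2.1(b).*

**PROOF.** Fix an expert with precision $\eta$ and prior weight $c$. Let $S=\{t\le T:W_t\ne Z_t\}$. Let $\psi_t$ be the expert's density at time $t$ when the hidden values are $U_1,\dots,U_{t-1}$. With $\ell(z)=\log[\pi(1+(1+|z|)^2)]$, the cell of length $\eta$ containing $z$ has $\nu$-mass at least $\eta e^{-\ell(z)}$.

In the mixture, keep only the history in which this expert uses rule 2 exactly on $S$ and has $u_t=U_t$ for $1\le t\le T$. This gives

$$\prod_{t\le T}\frac{q_t^\varepsilon(W_t)}{\nu(W_t)}\ge c\,(1-\varepsilon)^T\prod_{t\in S}\varepsilon\eta e^{-\ell(Z_t)}\prod_{t\notin S}\frac{\psi_t(Z_t)}{\nu(Z_t)}.$$

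By (4.1), evaluating $q_t^\varepsilon/\nu$ at $Z_t$ instead of $W_t$ loses at most a factor $\varepsilon^2$ for each $t\in S$. Inserting the missing ratios $\psi_t/\nu$ loses at most a further factor $\varepsilon$ each. Hence

$$\sum_{t\le T}\log\frac{\psi_t(Z_t)}{q^\varepsilon_t(Z_t)}\le\log\frac1c+2\varepsilon T+|S|\Big(\log\frac1{\eta\varepsilon^4}+\varepsilon^{-1/2}\Big)+\sum_{t\le T}\big(\ell(Z_t)-\varepsilon^{-1/2}\big)_+.\tag{4.3}$$

It remains to choose the expert. Let $\psi^0\le B$ be the conditional density of $Z_0$ given $U_{-1},\dots,U_{-b}$. The logarithmic moment gives $H(U_0)<\infty$, and

$$-E\log\psi^0(Z_0)\le H(U_0|U_{-1},\dots,U_{-b})+\log\eta\ \longrightarrow\ h_\eta\quad\text{as }b\to\infty.$$

Put $\psi^1=(1-\varepsilon)\min\{\psi^0,\nu/(2\varepsilon)\}+a\nu$, where $a\in[\varepsilon,1]$ makes $\psi^1$ a density. Then $\varepsilon\nu\le\psi^1\le\nu/\varepsilon$ and

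$$\log(\psi^0/\psi^1)\le2\varepsilon+\log^+(2\varepsilon B/\nu).$$

By dominated convergence, there are experts whose expected logarithmic loss is arbitrarily close to that of $\psi^1$. Taking expectations in (4.3) gives (4.2) with

$$r_0(\varepsilon)=4\varepsilon+4\varepsilon\log\frac1\varepsilon+\sqrt\varepsilon+E\big(\ell(Z^*)-\varepsilon^{-1/2}\big)_++E\log^+\frac{2\varepsilon B}{\nu(Z^*)}.$$

Inequality (4.3) holds for every observed sequence, and there are countably many experts. The ergodic theorem therefore gives the last assertion. □

### 4.1. Upper bounds for nonparametric autoregression

**LEMMA 4.4.** *Under the assumptions of Theorem 2.1, $h_\eta\le h(f)+\eta^2J(1+\Gamma^2)$.*

**PROOF.** We have $f\le\int|f'|\le\sqrt J$. With the logarithmic moment, this makes $h(f)$ and $h(Z_0)$ finite.

Given $X_1=x$, the density of $(Z_1,\dots,Z_T)$ is $F(z)=\prod_tf(z_t-\theta_t)$. The map $z\mapsto(z_t-\theta_t)_t$ is triangular and bi-Lipschitz with Jacobian one. Thus $F$ has entropy $Th(f)$, $\sqrt F\in H^1$, and the chain rule gives

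$$\partial_s\log F=\frac{f'}f(e_s)-\sum_{s<t\le T}\frac{f'}f(e_t)\,\partial_s\theta_t.$$

The terms are orthogonal, because $(f'/f)(e_t)$ has mean zero and $\partial_s\theta_t$ depends only on values before time $t$. Since $\sum_s(\partial_s\theta_t)^2\le\Gamma^2$, we obtain $\int|\nabla F|^2/F\le TJ(1+\Gamma^2)$. Sum Lemma 4.1 over the cubes of the grid and average over $x$:

$$H(U_1,\dots,U_T|X_1)+T\log\eta-Th(f)\le\eta^2TJ(1+\Gamma^2).$$

By the Markov property, the mutual information between $X_1$ and $(U_1,\dots,U_T)$ is at most that between $X_1$ and $(Z_1,\dots,Z_p)$. The latter is at most $p[h(Z_0)-h(f)]$. Divide by $T$ and let $T\to\infty$. □

**PROOF OF THEOREM 2.1.** Apply Theorem 4.1 with $B=\sqrt J$, $Z^*=M+|e_0|$ and the dyadic $\eta$ satisfying $\eta\le\sqrt\varepsilon/(1+\Gamma)<2\eta$. By Lemma 4.4, both assertions hold with $r(\varepsilon)=r_0(\varepsilon)+J\varepsilon+\varepsilon\log(2/\sqrt\varepsilon)$. □

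**LEMMA 4.5.** *Under H1, the map $\mu\mapsto\mu*f$ is a homeomorphism of $\mathcal P$ onto its image in $L^1$, and $I$ is continuous. The function $D$ has the properties stated in Section 2.*

**PROOF.** The envelope $f^*(z)=\sup_{|\theta|\le M}f_\theta(z)$ is integrable, since it is at most $f(z)+\int_{-M}^M|f'(z-u)|\,du$. With $k(x)=x\log x$, which is bounded on $[0,1]$,

$$I(\mu)=\iint k(f_\theta/f^*)f^*\,dz\,\mu(d\theta)-\int k\big((\mu*f)/f^*\big)f^*\,dz.$$

Dominated convergence shows that $\mu*f$ and $I(\mu)$ are continuous in $\mu$. Convolution is injective on $\mathcal P$, because the characteristic function of $f$ is nonzero near $0$ and that of $\mu$ is entire. Compactness gives continuity of the inverse.

The pairs $(\int I\,d\Pi,\int\operatorname{Var}\,d\Pi)$ form a compact convex set containing the origin. Hence $D$ is concave, nondecreasing and continuous. Finally, $I(\mu)=0$ only for point masses, and $\operatorname{Var}(\mu)=M^2$ only for $\mu=\frac12\delta_{-M}+\frac12\delta_M$. □

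**PROOF OF THE UPPER BOUNDS IN THEOREM 2.2.** Theorem 2.1 gives $\limsup R^*_{\log}\le\lambda$. There is a density $q$ with $\mathrm{KL}(f_\theta\|q)\le C$ for all $|\theta|\le M$ [Kemperman (1974)], so also $R^*_{\log}\le C$.

For point forecasts, use $\hat\theta_t=0$ if $\lambda=\infty$. Otherwise fix $c>0$ and apply the following location functional to $q_t^\varepsilon$:

$$\hat\theta_t=\arg\min_{|a|\le M}\ \max_{|\theta|\le M}\big\{(\theta-a)^2-c\,\mathrm{KL}(f_\theta\|q_t^\varepsilon)\big\}.$$

This step uses $f$ and $M$. The divergence is continuous in $\theta$ by (4.1), and strict convexity makes the minimizer unique and measurable. Every density $q$ satisfies $\int\mathrm{KL}(f_\theta\|q)\,\mu(d\theta)\ge I(\mu)$. By the minimax theorem, the minimal value is therefore at most

$$\Phi(c)=\max_{\mu\in\mathcal P}\{\operatorname{Var}(\mu)-cI(\mu)\}=\sup_{x\ge0}\{D(x)-cx\}.$$

Thus $R_2\le\Phi(c)+cR_{\log}$, and $\limsup R_2^*\le\inf_{c>0}\{\Phi(c)+c\lambda\}$. By concave duality this infimum equals $D(\lambda)$. □

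### 4.2. Lower bounds for nonparametric autoregression

We will replace every $N$th observation by $0$. A flat filter turns the lost values into nearly independent random integers. The autoregression then encodes these integers at a rate too high for the remaining observations to reveal them.

We may assume $\lambda>0$. Write $\mathbb Z_b$ for the integers modulo $b$, and fix a table $G:\mathbb Z_b^2\to[-M,M]$. Let $\mu_\xi$ be the law of $G(\xi,\cdot)$ when the second argument is uniform. Put

$$\bar I=\frac1b\sum_\xi I(\mu_\xi),\qquad\bar V=\frac1b\sum_\xi\operatorname{Var}(\mu_\xi).$$

We will prove that

$$\bar I<\lambda\quad\Longrightarrow\quad\liminf R_2^*\ge\bar V\ \text{ and }\ \liminf R^*_{\log}\ge\bar I.\tag{4.4}$$

This is enough. As $b$ and $G$ vary, the measures $b^{-1}\sum_\xi\delta_{\mu_\xi}$ are weakly dense among all $\Pi$. The constraint $\int I\,d\Pi\le\lambda$ can be made strict by moving a little mass to a degenerate $\mu$, and $\int I\,d\Pi$ takes every value in $[0,C]$.

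Fix $\bar I<\lambda_1<\lambda_2<\lambda_3<\lambda$ and set

$$N=\lceil1/\varepsilon\rceil,\quad n=N-1,\quad m=\lfloor p/N\rfloor-1,\quad K=b\lceil e^{\lambda_3N}\rceil,\quad\kappa=\frac L{MN^2}.$$

For small $\varepsilon$ we have $p\ge2N$, so $m\ge1$ and $m\ge p/(3N)$. Hence $N^{-1}\log(\kappa\sqrt m)\to\lambda$, and

$$\Delta:=\frac{K\sqrt J}{c_0\kappa\sqrt m}\quad\text{is exponentially small in }N.\tag{4.5}$$

Call $\xi\in\mathbb Z_b^n$ *typical* if $\sum_rI(\mu_{\xi_r})\le\lambda_1N$. For a code $c=(c_1,\dots,c_n):\mathbb Z_K\to\mathbb Z_b^n$ and a shift $a\in\mathbb Z_b^n$, define densities on $\mathbb R^n$ by

$$P_{\xi,a}=\frac1K\sum_{j\in\mathbb Z_K}\bigotimes_{r=1}^nf_{G(\xi_r,\,a_r+c_r(j))},\qquad Q_\xi=\bigotimes_{r=1}^n(\mu_{\xi_r}*f).$$

The next lemma is a form of the soft covering lemma of Wyner (1975) and Han and Verdú (1993). Obtaining uniformity through concentration follows Cuff (2016).

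**LEMMA 4.6.** *There are codes for which $d(P_{\xi,a},Q_\xi)\to0$ as $N\to\infty$, uniformly over typical $\xi$ and all $a$.*

**PROOF.** Draw the words $c(j)$ independently and uniformly, and fix $\xi$ and $a$. Let $\Lambda_j(z)$ be the ratio of the $j$th product density to $Q_\xi$. For $Q_\xi$-almost every $z$, these ratios are i.i.d. with mean one. Split each at the level $e^{\lambda_2N}$. The lower part has variance at most $e^{\lambda_2N}$, so

$$E\|P_{\xi,a}-Q_\xi\|_1\le(e^{\lambda_2N}/K)^{1/2}+2P(\log\Lambda_1>\lambda_2N).$$

In the last probability, $z$ is drawn from the product density of the random word $c(1)$. Then $\log\Lambda_1$ is a sum of independent terms with means $I(\mu_{\xi_r})$. Their variances are bounded, since each one-coordinate ratio is at most $b$ and $x\log^2x$ is bounded on $[0,b]$. For typical $\xi$, Chebyshev's inequality makes this probability $O(1/N)$.

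Changing one word changes $d(P_{\xi,a},Q_\xi)$ by at most $1/K$. By the bounded differences inequality, the distance exceeds its mean by more than $K^{-1/4}$ with probability at most $e^{-2\sqrt K}$. A union bound over the at most $b^{2n}$ pairs $(\xi,a)$ completes the proof. □

Fix such a code, and take the $\beta_k$ from Lemma 4.2. Define $g$ by

$$Y_t=\kappa\sum_{k=1}^m\beta_kZ_{t-kN},\qquad g(X_t)=F(Y_t,Y_{t-1},\dots,Y_{t-n}),$$

$$F(y_0,\dots,y_n)=\min\Big\{1,\,N^2\min_r\operatorname{dist}(y_r,\mathbb Z)\Big\}\;G\Big(\lfloor y_0\rfloor,\ \sum_{r=1}^nc_r(\lfloor y_r\rfloor)\Big).$$

The arguments of $G$ are reduced modulo $b$, and those of $c_r$ modulo $K$.

The first factor vanishes wherever the second can jump, so $F$ is $MN^2$-Lipschitz in each variable. Each lag enters at most one of $Y_t,\dots,Y_{t-n}$, with a coefficient of size at most $\kappa$. The largest lag is $n+mN<p$. Hence $g$ satisfies H2.

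The chain $X_t$ is Feller, and it is tight because $|Z_t|\le M+|e_t|$. It therefore has a stationary law. Let $Z$ be a stationary solution. Put $W_t=0$ if $N$ divides $t$, and $W_t=Z_t$ otherwise. This is an $\varepsilon$-contamination.

Let $O=(Z_s:s<0,\ N\nmid s)$ denote the uncontaminated past. Each $Y_s$ with $0<|s|<N$ is a function of $O$.

**LEMMA 4.7.** *The law of $(O,\,Y_0\bmod K)$ is within $\Delta$ in total variation of the law in which the second coordinate is uniform on $[0,K)$ and independent of $O$.*

**PROOF.** For any finite vector $v$,

$$d\Big(\bigotimes_jf,\ \bigotimes_jf_{v_j}\Big)\le\sqrt J\,\|v\|_2.\tag{4.6}$$

Indeed, along the segment from $0$ to $v$, the derivative of the product density has $L^1$ norm $E|\sum_jv_j(f'/f)(e_j)|\le\sqrt J\|v\|_2$.

Let $u_j$, $j\in\mathbb Z$, be the Fourier coefficients of $1/(\kappa\sum_k\beta_kz^k)$ on the unit circle. They are real and satisfy

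$$\kappa\sum_k\beta_ku_{j-k}=1_{\{j=0\}},\qquad\|u\|_2\le\frac1{c_0\kappa\sqrt m}.$$

Fix $x\in[0,K]$ and an integer $i>m$. Obtain a path $Z'$ from $Z$ by adding $xu_j$ to $Z_{jN}$ for $-i\le j\le-1$. Primes will denote quantities computed from $Z'$. Then $O'=O$ and $Y_0'=Y_0+x$.

For $s<0$ we have $Y_s'=Y_s$, except when $s=jN$ with $-i<j<-i+m$. The exceptional differences are deterministic. They tend to zero as $i\to\infty$, because $u_j\to0$ as $j\to-\infty$. Consequently $\theta'_s=\theta_s$ for all but at most $mN$ fixed negative times, and at those times $|\theta_s'-\theta_s|\le\delta_i$ for constants $\delta_i\to0$.

The two paths agree before time $-iN$. Up to time $-1$, each is the same function of that common past and of its own residuals. The residuals of $Z'$ are

$$Z_s'-\theta_s'=e_s+(Z_s'-Z_s)-(\theta_s'-\theta_s).$$

The middle term is deterministic, and the last is determined by the path before time $s$. Coupling one step at a time and using (4.6), we can delete the last term at a total variation cost of at most $mN\sqrt J\delta_i$. By (4.6) again, deleting the middle term costs at most $x\sqrt J\|u\|_2\le\Delta$.

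Letting $i\to\infty$, we find that the laws of $(O,Y_0)$ and $(O,Y_0+x)$ are within $\Delta$. Now average over $x$ uniform on $[0,K]$. □

**PROOF OF (4.4).** By Lemma 4.7 and stationarity, each $Y_t\bmod K$ is within $\Delta$ of being uniform and independent of $Y_{t-1},\dots,Y_{t-n}$. This has two consequences.

First, the vector $\xi=(\lfloor Y_r\rfloor\bmod b)_{r=1}^n$ is within $n\Delta$ of uniform on $\mathbb Z_b^n$. By (4.5) and the law of large numbers, it is typical with probability tending to one.

Second, outside an event of probability at most $2N(2N^{-2}+\Delta)$, every $Y_s$ with $|s|\le n$ is at distance at least $N^{-2}$ from $\mathbb Z$. In that case, for $1\le r\le n$,

$$Z_r=G\big(\xi_r,\ a_r+c_r(\lfloor Y_0\rfloor)\big)+e_r,\qquad a_r=\sum_{r'\ne r}c_{r'}(\lfloor Y_{r-r'}\rfloor).$$

Here $\xi$ and $a$ are functions of $O$, and $(e_1,\dots,e_n)$ is independent of $(O,Y_0)$. Lemmas 4.7 and 4.6 now show that the law of $(O,Z_1,\dots,Z_n)$ is within some $\Delta'=o(1)$ of the law under which $(Z_1,\dots,Z_n)$ has conditional density $Q_\xi$ given $O$.

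Let $\hat\mu_r$ be the conditional law of $\theta_r$ given $(O,Z_1,\dots,Z_{r-1})$. The conditional density of $Z_r$ is $\hat\mu_r*f$, so the triangle inequality gives

$$E\,d(\hat\mu_r*f,\ \mu_{\xi_r}*f)\le2\Delta'.$$

By Lemma 4.5, $\operatorname{Var}(\mu)$ and $I(\mu)$ are bounded, uniformly continuous functions of $\mu*f$. Therefore, uniformly in $r$,

$$E\operatorname{Var}(\hat\mu_r)=\bar V+o(1),\qquad EI(\hat\mu_r)=\bar I+o(1).$$

A forecast at a time $t\equiv r\pmod N$ uses only earlier values at times not divisible by $N$. By stationarity, its expected squared error is at least $E\operatorname{Var}(\hat\mu_r)$, and its expected divergence is at least $EI(\hat\mu_r)$. The times divisible by $N$ have density $1/N$ and contribute nonnegative terms. This proves (4.4) and completes the proof of Theorem 2.2. □

### 4.3. The linear Gaussian model

Let $\sigma$ be normalized Lebesgue measure on $[-\pi,\pi]$, and let $v(\omega)=\log|\phi(e^{i\omega})|$. The spectral density of $Z$ with respect to $\sigma$ is $e^{-2v}$, and

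$$\int v\,d\sigma=0,\qquad\int e^{-2v}d\sigma\le V.\tag{4.7}$$

Define

$$\tau(\phi,\varepsilon)=\sup_{\sigma(E)\le\varepsilon}\int_Ev\,d\sigma=\min_{c\ge0}\Big\{\varepsilon c+\int(v-c)_+\,d\sigma\Big\}.$$

Theorem 3.1 is immediate from the next two lemmas.

**LEMMA 4.8.** *Assume H1′ and H2′. The following hold as $\varepsilon\to0$, uniformly in $p$ and $\phi$.*

(i) *Under every $\varepsilon$-contamination, $q^\varepsilon$ has $R_{\log}\le\tau(\phi,\varepsilon)+o(1)$.*

(ii) *There is an $\varepsilon$-contamination at deterministic times under which every forecast has $R_{\log}\ge\tau(\phi,\varepsilon)-o(1)$.*

**PROOF.** (i) Fix $c\ge0$ and the dyadic $\eta$ with $\eta\le\varepsilon e^{-c}<2\eta$. Let $\tilde Z_t=\eta(U_t+\zeta_t)$, where the $\zeta_t$ are i.i.d. uniform on $[0,1)$ and independent of $Z$. The entropy of $\tilde Z_0$ given its past is $h_\eta$.

Let $\tilde s$ and $s_1$ be the densities of the absolutely continuous parts of the spectral measures of $\tilde Z$ and $\tilde Z-Z$. Then $\int s_1\,d\sigma\le\eta^2$ and $\sqrt{\tilde s}\le e^{-v}+\sqrt{s_1}$ almost everywhere. The normal law maximizes entropy for a given variance. Together with the Kolmogorov–Szegő formula for the linear prediction error and (4.7), this gives

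$$h_\eta-h(f)\le\frac12\int\log\tilde s\,d\sigma\le\int\log(1+e^v\sqrt{s_1})\,d\sigma.$$

The last integrand is at most $e^c\sqrt{s_1}+(v-c)_+$, so the integral is at most $\varepsilon+\int(v-c)_+\,d\sigma$. Also $\varepsilon\log(1/\eta)\le\varepsilon c+\varepsilon\log(2/\varepsilon)$. Apply Theorem 4.1 with $B=1$ and $Z^*=\sqrt V|e_0|$, and minimize over $c$.

(ii) Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Let $k$ be the smaller of $\lfloor\varepsilon n\rfloor$ and the number of eigenvalues of $\Sigma^{-1}$ exceeding one. Let $\Lambda$ be the product of the $k$ largest eigenvalues of $\Sigma^{-1}$. By Szegő's eigenvalue distribution theorem [Grenander and Szegő (1958)], $(2n)^{-1}\log\Lambda\to\tau(\phi,\varepsilon)$ as $n\to\infty$.

The sum of the principal minors of order $k$ is the $k$th elementary symmetric function of the eigenvalues. Hence some $S\subset\{1,\dots,n\}$ of size $k$ satisfies

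$$\det(\Sigma^{-1})_{SS}\ge\Lambda\Big/\binom nk\ge\Lambda\,(\varepsilon/e)^{\varepsilon n}.$$

Replace the observations at the times $S+n\mathbb Z$ by $0$. The mutual information between $(Z_1,\dots,Z_n)$ and $(Z_t:t\le0)$ is $\frac12\log\det\Sigma$. By Jacobi's identity for complementary minors,

$$h(Z_{S^c}\mid Z_t,\,t\le0)\ge h(Z_{S^c})-\tfrac12\log\det\Sigma=(n-k)h(f)+\tfrac12\log\det(\Sigma^{-1})_{SS}.$$

By the chain rule, the left side is a lower bound for the expected logarithmic loss of any forecast, summed over the clean times of a block. The other times contribute nonnegative divergences. Thus

$$R_{\log}\ge\frac{\log\Lambda}{2n}-\frac\varepsilon2\log\frac e\varepsilon.$$

Choose $n$ so large that the first term is at least $\tau(\phi,\varepsilon)-\varepsilon$. □

**LEMMA 4.9.** *With the supremum taken over the polynomials allowed by H2′,*
$$\Psi(p,\varepsilon)-\varepsilon\log(2\sqrt V)\le\sup_\phi\tau(\phi,\varepsilon)\le\Psi(p,\varepsilon)+\frac\varepsilon2.$$

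**PROOF.** Let $A=\{e^{i\omega}:\omega_0\le|\omega|\le\pi\}$. Let $\gamma(z)$ be the logarithm of the larger modulus of the roots $x$ of

$$\rho x^2-(1+z)x+\rho z=0.$$

This is the Green function of the complement of $A$, and we record the properties we need. The two moduli coincide exactly when $(1+z)^2/(4\rho^2z)\in[0,1]$, that is, when $z\in A$. Hence $\gamma$ is continuous in $\mathbb C$, harmonic off $A$ and zero on $A$. Both $\gamma(0)$ and $\lim_{z\to\infty}[\gamma(z)-\log|z|]$ equal $\log(1/\rho)$. The mean of $p\gamma$ on $|z|=r$ is therefore $p\log^+r+\frac12\log V$. Finally,

$$\cosh\gamma(e^{i\omega})=\cos(\omega/2)/\rho\qquad\text{for }|\omega|\le\omega_0.$$

*Upper bound.* Put $\phi^*(z)=z^p\phi(1/z)$ and $u=\max\{\log|\phi|,\log|\phi^*|\}$, a subharmonic function. Since $|\phi^*|=|\phi|$ on the unit circle, the maximum principle shows that $u=\log|\phi|$ inside the circle and $u=\log|\phi^*|$ outside. Thus the mean of $u$ on $|z|=r$ is $p\log^+r$, and $u-p\gamma$ is bounded.

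We compare $u^\star$ with

$$\Theta(re^{i\omega})=\int_{-\omega}^{\omega}\Big(p\gamma(re^{it})+\frac12\Big)dt.$$

Differentiation in the coordinates $(\log r,\omega)$ shows that $\Theta$ is harmonic in the upper half-plane minus $A$. On the positive real axis $u^\star=\Theta=0$. On the negative real axis $u^\star\le\Theta$, by the formulas for the two means.

It remains to compare the functions on $A$. Let $\omega_0\le\omega<\pi$ and $|E|=2\omega$. By (4.7) and Jensen's inequality,

$$\int_Ev\,dt=\frac12\int_{E^c}(-2v)\,dt\le(\pi-\omega)\log\frac{\pi V}{\pi-\omega}\le\pi\log V+\omega=\Theta(e^{i\omega}).$$

By Lemma 4.3, $u^\star-\Theta$ is subharmonic in the slit half-plane. It is bounded, and it is nonpositive at all boundary points other than $0$ and $\infty$. The extended maximum principle gives $u^\star\le\Theta$. Take $r=1$ and $\omega\le\pi\varepsilon$, and divide by $2\pi$.

*Lower bound.* We use constant partial autocorrelations, which give the Geronimus polynomials [see Simon (2005)]. Put $a=\sqrt{1-\rho^2}$ and run the Levinson recursion

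$$\varphi_k=\varphi_{k-1}+az\varphi^*_{k-1},\qquad\varphi_k^*=a\varphi_{k-1}+z\varphi^*_{k-1},\qquad\varphi_0=\varphi_0^*=1.$$

Then $\phi=\varphi_p$ has no zero in the closed disk, and the corresponding process has variance $(1-a^2)^{-p}=V$.

The matrix of the recursion has trace $1+z$ and determinant $\rho^2z$. Let $z=e^{i\omega}$ with $|\omega|<\omega_0$, write $\gamma=\gamma(z)$, and put $x_k=(\varphi_k+\varphi_k^*)/(\rho e^{i\omega/2})^k$. Then

$$x_{k+1}=2x_k\cosh\gamma-x_{k-1},\qquad x_0=2,\qquad x_1=2(1+a)\cosh\gamma.$$

Hence $x_k=2\cosh k\gamma+2a\coth\gamma\,\sinh k\gamma\ge e^{k\gamma}$. Since $|\varphi_p^*|=|\varphi_p|$ on the circle and $\rho^p=V^{-1/2}$, we obtain

$$v(\omega)\ge p\gamma(e^{i\omega})-\log(2\sqrt V).$$

Integrating over $|\omega|<\min(\pi\varepsilon,\omega_0)$ with respect to $\sigma$ completes the proof. □
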